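# Quadratic storage functions of passive solvable linear time-varying descriptor systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Storage functions certify the passivity of a control system, and they are much easier to search for if they can be taken quadratic in the state. Morandin and Hinsen proved that this is possible for explicit linear time-varying systems, by showing that the available storage is quadratic. We prove that a positive semidefinite quadratic storage function exists for every passive linear time-varying descriptor system with measurable coefficients that is *solvable* in the sense of network theory: starting from rest, the sums of input and output are dense in $L^2$ on each compact interval. Passive explicit systems are automatically solvable. No rank, index, uniqueness or controllability condition is imposed, and solutions may cease to exist in finite time. In this generality the available storage can be discontinuous in the state, so a different construction is needed. The conclusion can fail as soon as solvability is violated by one linear constraint. In fact, a system has a quadratic storage function if and only if its solutions are contained in those of a passive solvable linear system, which need not be of descriptor form.

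## 1 Introduction

A control system is passive if the energy it delivers through its ports is accounted for by a nonnegative internal energy, called a storage function [19, 11]. For linear systems one would like this function to be a quadratic form in the state, since this is what leads to matrix inequalities and port-Hamiltonian formulations.

Morandin and Hinsen [14, Theorem 4.2] showed that an explicit linear time-varying (LTV) system with Carathéodory coefficients is passive if and only if its available storage is finite. The available storage is then a quadratic storage function, and no controllability is needed. Other dissipativity concepts for the same class are compared in [8]. For descriptor systems, the corresponding statement is known for regular pencils with constant coefficients [7, Section 4.3]. Recent work on infinite-dimensional [16] and stochastic systems [1] is likewise time-invariant. We know of no such result for time-varying descriptor systems.

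The proof in [14] verifies the parallelogram law, a technique familiar from linear-quadratic control [13]. It compares two solutions on a common horizon by prolonging the shorter one with zero input. This is not possible for time-varying descriptor systems, whose solutions may appear and disappear at singular points [12]. The conclusion itself then fails: even for polynomial coefficients, the available storage can be discontinuous in the state, and there may be no least quadratic storage function (Example 4.6).

We show that a quadratic storage function exists nevertheless, provided that the system satisfies the classical solvability postulate of passive network theory [20, 3]. The coefficients only need to be measurable. The storage function can be chosen Borel measurable, and equal to the available storage at every state from which some solution continues to the end of the time interval (Theorem 4.4). This contains [14, Theorem 4.2]. It also covers, with no solvability hypothesis, smooth descriptor systems of any index that admit a standard canonical form (Corollary 4.5).

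We also determine the role of the hypothesis. An arbitrary system has a quadratic storage function exactly when it has a passive solvable extension in the class of Definition 1.1 (Theorem 5.1). A passive system that misses solvability by one linear constraint may have no convex storage function at all (Example 5.3).

Several tools are borrowed. De Branges–Rovnyak spaces [5] are established state spaces for contractive systems, both time-invariant [4] and time-varying [2]. Our decomposition into modes is a version of the interval decomposition of persistence modules [9] and correspondence modules [10], and it uses the same Mittag-Leffler stabilization argument. The extension in Section 5 is modeled on Phillips' maximal dissipative extensions [15]. We prove all of these in the form needed here. The main new step is Lemma 4.3, which continues the response of a dying solution beyond its lifetime, with finite energy as seen from all earlier times at once.

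Section 2 collects the tools, and Section 3 treats the regularity of quadratic storage functions. Section 4 contains the main theorem, and Section 5 discusses the necessity of solvability. Sufficient conditions for solvability are proved in the appendix.

### 1.1 Notation

The time interval $\mathbb T=(t_-,t_+)\subseteq\mathbb R$ is open and possibly unbounded. An *interval* is a nonempty subinterval of $\mathbb T$, possibly a single point. We write $|\cdot|$ for the Euclidean norm, $M^{\mathrm H}$ for the conjugate transpose, $\mathrm{Id}$ for the identity, and $\mathbf S^n_+(\mathbb C)$ for the Hermitian positive semidefinite matrices.

Let $\mathcal L=L^2(\mathbb T,\mathbb C^m)$, with norm $\|\cdot\|$ and inner product $\langle f,g\rangle=\int g^{\mathrm H}f$. The subspace $\mathcal L_s$ consists of the functions that vanish before $s$, and $\mathcal L_{s,t}$ of those that vanish outside $[s,t]$. Functions on subintervals are extended by zero, and $P_{s,t}$ denotes truncation to $[s,t]$.

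### 1.2 Setting

We study descriptor systems

$$
F(t)\dot x(t)=A(t)z(t)+B(t)u(t),\qquad x(t)=E(t)z(t),\qquad y(t)=C(t)z(t)+D(t)u(t), \tag{1}
$$

with state $x(t)\in\mathbb C^n$, descriptor variable $z(t)$, and input and output $u(t),y(t)\in\mathbb C^m$. The coefficients are measurable matrix functions of compatible sizes. A *solution* on $[s,t]\subseteq\mathbb T$, $s<t$, is a triple $\omega=(x,u,y)$, with $x$ absolutely continuous and $u,y\in\mathcal L_{s,t}$, that satisfies (1) almost everywhere for some measurable $z$.

The choices $F=\mathrm{Id}$ and $E=\mathrm{Id}$ give the two usual forms $\frac{\mathrm d}{\mathrm dt}(Ez)=Az+Bu$ and $F\dot x=Ax+Bu$. The *explicit systems* of [14] are those with $E=F=\mathrm{Id}$, $A\in L^1_{\rm loc}$, $B,C\in L^2_{\rm loc}$ and $D\in L^\infty_{\rm loc}$.

Except in Section 3, our general results use only the following property of (1), which is the state axiom of behavioral systems theory [18].

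**Definition 1.1.** A *linear system* is a family of vector spaces $\mathfrak B_{s,t}$, for $s<t$ in $\mathbb T$, of triples $(x,u,y)$ with $x:[s,t]\to\mathbb C^n$ and $u,y\in\mathcal L_{s,t}$. We require that, for $r<s<t$, a triple belongs to $\mathfrak B_{r,t}$ if and only if its restrictions belong to $\mathfrak B_{r,s}$ and $\mathfrak B_{s,t}$. A *solution on an interval $I$* is a triple on $I$ whose restriction to every $[s,t]\subseteq I$, $s<t$, lies in $\mathfrak B_{s,t}$.

On a one-point interval, every state is thus a solution. Two solutions with the same state at a common endpoint can be glued. In particular, a solution can be extended by zero beyond an endpoint at which its state vanishes. A solution on $[s,t]$ with $x(s)=0$ is called a *zero-state solution*.

**Definition 1.2.** A *storage function* is a map $V:\mathbb T\times\mathbb C^n\to[0,\infty)$ with $V(t,0)=0$ for all $t$, such that

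$$
V(t,x(t))-V(s,x(s))\le\int_s^t\operatorname{Re}(y^{\mathrm H}u) \tag{2}
$$

for every solution on every $[s,t]$. It is *quadratic* if it has the form $V_Q(t,x)=\frac12x^{\mathrm H}Q(t)x$ with $Q:\mathbb T\to\mathbf S^n_+(\mathbb C)$. A system with a storage function is *passive*. The *available storage* is

$$
V_a(s,x_0)=\sup\Big(-\int_s^t\operatorname{Re}(y^{\mathrm H}u)\Big)\in[0,\infty],
$$

where the supremum runs over all $t\ge s$ and all solutions on $[s,t]$ with $x(s)=x_0$. The system has *nonnegative supply* if $V_a(s,0)=0$ for all $s$.

By (2), every storage function satisfies $V\ge V_a$. If $V_a$ is finite, then scaling zero-state solutions shows that the system has nonnegative supply.

The *incoming* and *outgoing waves* of a solution are

$$
a=\tfrac12(u+y),\qquad b=\tfrac12(u-y),\qquad\text{so that}\quad\operatorname{Re}(y^{\mathrm H}u)=|a|^2-|b|^2 .
$$

**Definition 1.3.** A linear system is *solvable* if, for all $s<t$, the incoming waves of the zero-state solutions on $[s,t]$ are dense in $\mathcal L_{s,t}$.

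In circuit terms, the system at rest can be driven through unit resistors by a dense set of sources. Nothing is assumed about solutions with nonzero initial state.

## 2 Preliminaries

In Sections 2.1 and 2.2 we fix a solvable linear system with nonnegative supply.

### 2.1 The scattering operator

**Lemma 2.1.** There is a unique contraction $S$ on $\mathcal L$ such that $S\mathcal L_s\subseteq\mathcal L_s$ for all $s$, and $b=P_{s,t}Sa$ for every zero-state solution on every $[s,t]$.

*Proof.* Zero-state solutions on $[s,t]$ satisfy $\|b\|\le\|a\|$. Hence $a\mapsto b$ is a well-defined linear contraction. By solvability it extends uniquely to a contraction $S_{s,t}$ on $\mathcal L_{s,t}$. For $r<s<t$, extension by zero and restriction give

$$
S_{r,t}|_{\mathcal L_{s,t}}=S_{s,t},\qquad P_{r,s}S_{r,t}=S_{r,s}P_{r,s},
$$

first on the waves of zero-state solutions and then by density.

For $a\in\mathcal L_s$ there is therefore a function $Sa\in\mathcal L_s$ with $P_{s,t}Sa=S_{s,t}P_{s,t}a$ for all $t>s$. It does not depend on the choice of $s$, and $\|Sa\|\le\|a\|$. We extend $S$ by continuity from the dense subspace $\bigcup_s\mathcal L_s$. Uniqueness holds because all the operators $P_{s,t}SP_{s,t}$ are prescribed. $\square$

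For a solution $\omega$ on $I$ and $s\le t$ in $I$, we define the *residual*

$$
e_{s,t}(\omega)=P_{s,t}b-SP_{s,t}a\in\mathcal L_s .
$$

It is linear in $\omega$ and satisfies $e_{r,s}(\omega)+e_{s,t}(\omega)=e_{r,t}(\omega)$.

**Lemma 2.2.** Let $\omega$ be a solution on $[s,t]$. Then the following statements hold:

1. If $x(s)=0$, then $e_{s,t}(\omega)\in\mathcal L_t$.
2. If $x(s)=0$ and $x(t)=0$, then $e_{s,t}(\omega)=0$.
3. For every $\alpha\in\mathcal L_s$,
$$
\|P_{s,t}(e_{s,t}(\omega)+S\alpha)\|^2-\|\alpha\|^2\le V_a(s,x(s)). \tag{3}
$$

*Proof.* The case $s=t$ is trivial, so let $s<t$.

1. This restates $b=P_{s,t}Sa$.
2. After extending $\omega$ by zero, we have $e_{s,t}(\omega)=e_{s,t'}(\omega)\in\mathcal L_{t'}$ for all $t'>t$.
3. Add to $\omega$ a zero-state solution with incoming wave $a_0$. The sum starts at $x(s)$, has incoming wave $\alpha=a+a_0$, and has outgoing wave $b+P_{s,t}Sa_0=P_{s,t}(e_{s,t}(\omega)+S\alpha)$. This gives (3) on a dense subset of $\mathcal L_{s,t}$, and so on all of it. For $\alpha\in\mathcal L_s$, use $P_{s,t}S\alpha=P_{s,t}SP_{s,t}\alpha$ and $\|P_{s,t}\alpha\|\le\|\alpha\|$. $\square$

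### 2.2 De Branges–Rovnyak spaces

Let $S_s$ be the restriction of $S$ to $\mathcal L_s$, and let $\Delta_s=(\mathrm{Id}-S_sS_s^*)^{1/2}$ on $\mathcal L_s$. For $f\in\mathcal L_s$ we put

$$
\|f\|_s^2=\sup_{\alpha\in\mathcal L_s}\big(\|f+S\alpha\|^2-\|\alpha\|^2\big),\qquad\mathcal H_s=\{f\in\mathcal L_s:\|f\|_s<\infty\}.
$$

The first part of the next lemma is classical, see [5, 17].

**Lemma 2.3.** The following statements hold:

1. $\mathcal H_s$ is the range of $\Delta_s$, and it is a Hilbert space with norm $\|\cdot\|_s$.
2. Let $s\le t$, $f\in\mathcal H_s$ and $a,b\in\mathcal L_{s,t}$. If $f'=f+Sa-b$ lies in $\mathcal L_t$, then $f'\in\mathcal H_t$ and
$$
\|f'\|_t^2\le\|f\|_s^2+\|a\|^2-\|b\|^2. \tag{4}
$$

*Proof.* 1. Insert $\|g\|^2=\sup_h(2\operatorname{Re}\langle g,h\rangle-\|h\|^2)$ with $g=f+S\alpha$, and maximize over $\alpha$ first. This gives

$$
\|f\|_s^2=\sup_{h\in\mathcal L_s}\big(2\operatorname{Re}\langle f,h\rangle-\|\Delta_sh\|^2\big).
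$$

By scaling $h$, the bound $\|f\|_s\le c$ is equivalent to $|\langle h,f\rangle|\le c\|\Delta_sh\|$ for all $h$. By the Riesz representation theorem, this holds exactly when $f=\Delta_sg$ for some $g$ with $\|g\|\le c$. Thus $\Delta_s$ is a norm-preserving bijection from $(\operatorname{Ker}\Delta_s)^\perp$ onto $\mathcal H_s$.

2. For $\alpha\in\mathcal L_t$, both $a+\alpha$ and $f+S(a+\alpha)=b+(f'+S\alpha)$ are orthogonal sums. Hence

$$
\|f\|_s^2\ge\|b\|^2+\|f'+S\alpha\|^2-\|a\|^2-\|\alpha\|^2,
$$

and (4) follows by taking the supremum over $\alpha$. $\square$

In particular, for every solution $\omega$ on $[s,t]$,

$$
f\in\mathcal H_s\ \text{ and }\ f-e_{s,t}(\omega)\in\mathcal L_t\quad\Longrightarrow\quad f-e_{s,t}(\omega)\in\mathcal H_t. \tag{5}
$$

### 2.3 Decomposition into modes

We now construct a substitute for the fundamental solution matrix. In this subsection the linear system is arbitrary.

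Let $\mathcal R_t$ be the space of states at time $t$ of the solutions $\omega^-$ on $(t_-,t]$ that vanish near $t_-$. Let $\mathcal N_t$ be the space of states at time $t$ of the solutions $\omega^+$ on $[t,t_+)$ that vanish near $t_+$. These are the reachable and the null-controllable states. We put $\mathcal U_t=\mathcal R_t+\mathcal N_t$, and call a solution on $I$ *transient* if $x(t)\in\mathcal U_t$ for all $t\in I$.

**Lemma 2.4.** A solution $\omega$ on $I$ with $x(s)\in\mathcal U_s$ for one $s\in I$ is transient.

*Proof.* Write $x(s)=x^-(s)+x^+(s)$ with solutions $\omega^\pm$ as above, and let $t>s$ in $I$. The restriction of $\omega-\omega^+$ to $[s,t]$ can be glued to $\omega^-$, so $x(t)-x^+(t)\in\mathcal R_t$. Since $x^+(t)\in\mathcal N_t$, we get $x(t)\in\mathcal U_t$. The case $t<s$ is symmetric. $\square$

Let $\mathcal W_I$ be the space of solutions on $I$ modulo the transient ones. In particular, $\mathcal W_{\{t\}}=\mathbb C^n/\mathcal U_t$. By Lemma 2.4, the restriction map $\mathcal W_J\to\mathcal W_I$ is injective whenever $I\subseteq J$. We treat these maps as inclusions.

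**Lemma 2.5.** Let $I,J$ be intervals containing $t$. Then the following identities hold in $\mathcal W_{\{t\}}$:

1. $\mathcal W_I\cap\mathcal W_J=\mathcal W_{I\cup J}$.
2. $\bigcap_K\mathcal W_K=\mathcal W_I$, where $K$ runs over the compact intervals with $t\in K\subseteq I$.

*Proof.* In both cases the inclusion $\supseteq$ is clear.

1. Each of the intervals $(I\cup J)\cap(t_-,t]$ and $(I\cup J)\cap[t,t_+)$ is contained in $I$ or in $J$. A class in $\mathcal W_I\cap\mathcal W_J$ is therefore represented by a solution $\omega_1$ on the first and by a solution $\omega_2$ on the second. Write $x_2(t)-x_1(t)=x^-(t)+x^+(t)\in\mathcal U_t$. Then $\omega_1+\omega^-$ and $\omega_2-\omega^+$ glue to a representative on $I\cup J$.

2. By part 1 and symmetry, we may assume that $t=\min I$ and that $I$ has no maximum. Choose $t=t_0<t_1<\cdots$ tending to $\sup I$. For $j>i$, let $\mathcal Y_{i,j}\subseteq\mathbb C^n$ be the space of initial states of solutions on $[t_i,t_j]$. These spaces decrease in $j$, so they equal a fixed space $\mathcal Y_i$ for all large $j$.

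   A class in $\bigcap_K\mathcal W_K$ has a representative in each $\mathcal Y_{0,j}$, and hence one in $\mathcal Y_0$. Every state in $\mathcal Y_i$ starts a solution on $[t_i,t_j]$ for arbitrarily large $j$. For large $j$, the state of that solution at $t_{i+1}$ lies in $\mathcal Y_{i+1,j}=\mathcal Y_{i+1}$. Gluing the resulting pieces on $[t_i,t_{i+1}]$ successively gives a representative on $I$. $\square$

**Theorem 2.6.** There is a family of solutions $\omega_j=(x_j,u_j,y_j)$ on intervals $I_j$, called *modes*, such that for every interval $I$ the classes of the modes with $I_j\supseteq I$ form a basis of $\mathcal W_I$.

*Proof.* For each interval $I$, put $\mathcal W_I'=\sum_{J\supsetneq I}\mathcal W_J$ and choose a complement $\mathcal C_I$ of $\mathcal W_I'$ in $\mathcal W_I$. As the modes on $I$ we take representatives of a basis of $\mathcal C_I$. We have to show that $\mathcal W_I=\bigoplus_{J\supseteq I}\mathcal C_J$. Fix $t\in I$.

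We prove that the spaces $\mathcal C_J$ span $\mathcal W_I$ by induction on $\dim\mathcal W_I$, the case of dimension zero being trivial. Let $\widehat I$ be the union of all intervals $J\supseteq I$ with $\mathcal W_J=\mathcal W_I$. Every compact subinterval of $\widehat I$ containing $t$ is covered by two such intervals, so Lemma 2.5 gives

$$
\mathcal W_I=\mathcal W_{\widehat I}=\mathcal C_{\widehat I}+\sum_{J\supsetneq\widehat I}\mathcal W_J .
$$

Each $\mathcal W_J$ in the last sum has smaller dimension than $\mathcal W_I$, so the induction hypothesis applies to it.

To prove independence, suppose that $w_1+\dots+w_k=0$, where $0\ne w_i\in\mathcal C_{J_i}$ and the intervals $J_i\supseteq I$ are distinct. Let $J_1$ be minimal among them under inclusion. Every other $J_i$ then contains a point to the left or to the right of $J_1$. Let $w'$ be the sum of those $w_i$ for which $J_i$ contains a point to the left of $J_1$, and let $w''$ be the sum of the remaining $w_i$ with $i\ge2$.

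If the first sum is nonempty, then $w'\in\mathcal W_{[r,t]}$ for some $r$ to the left of $J_1$. Moreover, $w'=-w_1-w''\in\mathcal W_{J_1\cap[t,t_+)}$. By Lemma 2.5, $w'\in\mathcal W_{[r,t]\cup J_1}\subseteq\mathcal W_{J_1}'$. If the sum is empty, then $w'=0\in\mathcal W'_{J_1}$. The same argument on the right gives $w''\in\mathcal W'_{J_1}$. Thus $w_1\in\mathcal W'_{J_1}\cap\mathcal C_{J_1}=\{0\}$, a contradiction. $\square$

## 3 Regularity of quadratic storage functions

A Hermitian matrix function $M$ on a compact interval is *absolutely upper semicontinuous* if there is an integrable Hermitian $G$ with $M(t)-M(s)\le\int_s^tG$ for all $s\le t$. Such a function has bounded variation [14, Theorem 2.4]. For descriptor systems, this regularity persists along solutions.

**Theorem 3.1.** Let $V_Q$ be a quadratic storage function of (1). Then the following statements hold:

1. If $X=[x_1,\dots,x_k]$ collects the states of finitely many solutions on a compact interval, then $X^{\mathrm H}QX$ is absolutely upper semicontinuous.
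2. There is a Borel measurable $\widetilde Q:\mathbb T\to\mathbf S^n_+(\mathbb C)$ such that $V_{\widetilde Q}$ and $V_Q$ agree along every solution on an interval of positive length. In particular, $V_{\widetilde Q}$ is a storage function.

*Proof.* 1. Let $U$ and $Y$ collect the inputs and outputs. Applying (2) to all linear combinations of the solutions gives the required inequality with $G=Y^{\mathrm H}U+U^{\mathrm H}Y$.

2. Let $\mathcal X_t$ be the span of the states at time $t$ of solutions on intervals of positive length. Let $\Pi(t)$ be the orthogonal projector onto $\mathcal X_t$, and put $\widetilde Q=\Pi Q\Pi$. Only measurability needs a proof.

Let $\mathcal X_t^\circ\subseteq\mathcal X_t$ be the space of states at time $t$ of solutions defined on a neighborhood of $t$. We first show that $\mathbb T_0=\{t:\mathcal X_t^\circ\ne\mathcal X_t\}$ is countable. For each $t\in\mathbb T_0$ there are a rational $q\ne t$, an integer $k\ge1$, and a solution between $t$ and $q$ whose state $x_t$ satisfies $\operatorname{dist}(x_t(t),\mathcal X_t^\circ)>1/k$. Extend $x_t$ by constants to an element of the separable space of continuous functions on $[-\infty,\infty]$.

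If $t<t'<q$ belong to the same pair $(q,k)$, then $x_t(t')\in\mathcal X_{t'}^\circ$, and so $\|x_t-x_{t'}\|_\infty>1/k$. The same holds for two points to the right of $q$. By separability, only countably many $t$ belong to each pair $(q,k)$.

Now choose, on each compact interval with rational endpoints, countably many solutions whose states are uniformly dense among the states of all solutions. For $t\notin\mathbb T_0$, the values of the chosen states at $t$ span $\mathcal X_t$. For a finite, possibly empty, tuple $X$ of chosen states, consider the set of $t\notin\mathbb T_0$ at which $X(t)$ is defined and is a basis of $\mathcal X_t$. This set is given by countably many rank conditions on continuous functions, so it is Borel. On it we have

$$
\widetilde Q=(X^\dagger)^{\mathrm H}(X^{\mathrm H}QX)X^\dagger,\qquad X^\dagger=(X^{\mathrm H}X)^{-1}X^{\mathrm H},
$$

which is Borel measurable by part 1. These countably many sets cover $\mathbb T\setminus\mathbb T_0$. $\square$

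## 4 The available storage and quadratic storage functions

We will assign to each state an outgoing wave on the whole future, even if no solution from that state lives so long.

**Definition 4.1.** An *observation family* of a solvable linear system with nonnegative supply is a family of linear maps $O_t:\mathbb C^n\to\mathcal H_t$, $t\in\mathbb T$, such that

$$
O_sx(s)-O_tx(t)=e_{s,t}(\omega) \tag{6}
$$

for every solution $\omega$ on every $[s,t]$.

We call a state $x_0$ *persistent at time $s$* if it is the initial state of a solution on $[s,t_+)$.

**Lemma 4.2.** If $(O_t)$ is an observation family, then $V^O(t,x)=\|O_tx\|_t^2$ is a quadratic storage function. It satisfies $V^O(s,x_0)=V_a(s,x_0)$ whenever $x_0$ is persistent at time $s$.

*Proof.* By Lemma 2.3, $V^O(t,\cdot)$ is a positive semidefinite quadratic form. Inequality (4) with $f=O_sx(s)$ and $f'=O_tx(t)$ is the dissipation inequality (2). In particular, $V^O\ge V_a$.

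Let $\omega$ be a solution on $[s,t_+)$ with $x(s)=x_0$. By (6), $P_{s,t}O_sx_0=P_{s,t}e_{s,t}(\omega)$. Letting $t\to t_+$ in (3) gives $\|O_sx_0+S\alpha\|^2-\|\alpha\|^2\le V_a(s,x_0)$ for all $\alpha\in\mathcal L_s$. Thus $V^O(s,x_0)\le V_a(s,x_0)$. $\square$

We first solve (6) along a single solution.

**Lemma 4.3.** Consider a solvable linear system with finite available storage, and let $\omega$ be a solution on an interval $I$. Then there are $f_t\in\mathcal H_t$, $t\in I$, such that $f_s-f_t=e_{s,t}(\omega)$ for all $s\le t$ in $I$.

*Proof.* We write $e_{s,t}$ for $e_{s,t}(\omega)$.

*Step 1: for each $r\in I$ there is $f\in\mathcal H_r$ with $f-e_{r,t}\in\mathcal H_t$ for all $t\in I$, $t\ge r$.*

Let $\mathcal M$ be the union of the spaces $\mathcal L_{r,t}$ over these $t$. For $h\in\mathcal L_{r,t}$ put $\varphi(h)=\langle h,e_{r,t}\rangle$. Since $e_{t,t'}\in\mathcal L_t$ for $t'\ge t$, this defines a linear functional on $\mathcal M$. Let $c=V_a(r,x(r))^{1/2}$. With $\alpha=S_r^*h$, inequality (3) gives

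$$
\begin{aligned}
2\operatorname{Re}\varphi(h)-\|\Delta_rh\|^2&=2\operatorname{Re}\langle h,e_{r,t}+S\alpha\rangle-\|h\|^2-\|\alpha\|^2\\
&\le\|P_{r,t}(e_{r,t}+S\alpha)\|^2-\|\alpha\|^2\le c^2 .
\end{aligned}
$$

By scaling, $|\varphi(h)|\le c\|\Delta_rh\|$ on $\mathcal M$. Hence there is $g\in\mathcal L_r$ with $\varphi(h)=\langle\Delta_rh,g\rangle$ for all $h\in\mathcal M$. Put $f=\Delta_rg\in\mathcal H_r$. Then $f-e_{r,t}\in\mathcal L_r$ is orthogonal to $\mathcal L_{r,t}$, so it lies in $\mathcal L_t$. By (5) it lies in $\mathcal H_t$.

*Step 2: reduction to nested affine spaces.*

The function found in Step 1 depends on $r$, and we need one choice that works for all $r$. Fix $s_0\in I$. For $r\in I$ with $r\le s_0$, define the affine space

$$
\mathcal A_r=\{g\in\mathcal H_{s_0}:\ g+e_{r,s_0}\in\mathcal H_r,\ \ g-e_{s_0,t}\in\mathcal L_t\text{ for all }t\in I,\ t\ge s_0\}.
$$

It contains $f-e_{r,s_0}$, with $f$ from Step 1. For $r'\le r$ and $g\in\mathcal A_{r'}$, the function $g+e_{r,s_0}=(g+e_{r',s_0})-e_{r',r}$ lies in $\mathcal L_r$, and hence in $\mathcal H_r$ by (5). Thus $\mathcal A_{r'}\subseteq\mathcal A_r$.

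It suffices to find $g\in\bigcap_r\mathcal A_r$. We can then take $f_t=g+e_{t,s_0}$ for $t\le s_0$ and $f_t=g-e_{s_0,t}$ for $t\ge s_0$, where the latter lies in $\mathcal H_t$ by (5).

Let $\tau=\sup I$. Two elements of $\mathcal A_r$ agree before $\tau$. If $\tau=t_+$, the nested sets $\mathcal A_r$ are therefore single points, and we are done. Otherwise $\tau\in\mathbb T$, and we put

$$
\mathcal D_r=\mathcal H_r\cap\mathcal L_\tau .
$$

By (4) with $a=b=0$, this space is contained in $\mathcal H_{s_0}$ and in $\mathcal H_\tau$. It follows that $\mathcal A_r$ is a translate of $\mathcal D_r$.

*Step 3: $\mathcal D_r$ has codimension at most $n$ in $\mathcal H_\tau$.*

We may assume that $r<\tau$. For $a_1\in\mathcal L_{r,\tau}$, split $Sa_1=b_1+k$ with $b_1\in\mathcal L_{r,\tau}$ and $k\in\mathcal L_\tau$. By (4) with $f=0$,

$$
\|k\|_\tau^2\le\|a_1\|^2-\|b_1\|^2. \tag{7}
$$

Let $\mathcal K\subseteq\mathcal H_\tau$ be the space of all such $k$. If $a_1$ is the incoming wave of a zero-state solution $\omega'$ on $[r,\tau]$, then $k=-e_{r,\tau}(\omega')$. By part 2 of Lemma 2.2, this is a linear function of the final state of $\omega'$. These $k$ therefore form a space of dimension at most $n$, which is closed in $\mathcal L$. By solvability, $\dim\mathcal K\le n$.

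Let $d\in\mathcal H_\tau$ be orthogonal to $\mathcal K$ in $\mathcal H_\tau$. For $a_1\in\mathcal L_{r,\tau}$ and $a_2\in\mathcal L_\tau$, inequality (7) gives

$$
\begin{aligned}
\|d+S(a_1+a_2)\|^2-\|a_1+a_2\|^2&=\|b_1\|^2-\|a_1\|^2+\|d+k+Sa_2\|^2-\|a_2\|^2\\
&\le-\|k\|_\tau^2+\|d+k\|_\tau^2=\|d\|_\tau^2 .
\end{aligned}
$$

Hence $d\in\mathcal D_r$, which proves the claim of Step 3.

Finally, choose $r_0$ for which the codimension of $\mathcal D_{r_0}$ is maximal. For $r\le r_0$, the inclusion $\emptyset\neq\mathcal A_r\subseteq\mathcal A_{r_0}$ forces $\mathcal D_r=\mathcal D_{r_0}$, and thus $\mathcal A_r=\mathcal A_{r_0}$. Therefore $\bigcap_r\mathcal A_r=\mathcal A_{r_0}\ne\emptyset$. $\square$

We can now prove the main result.

**Theorem 4.4.** Consider a solvable descriptor system (1), or more generally any solvable linear system. Then the following statements are equivalent:

(i) The system is passive.

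(ii) The available storage is finite.

(iii) The system has nonnegative supply and admits an observation family.

(iv) The system has a quadratic storage function $V_Q$, with $Q:\mathbb T\to\mathbf S^n_+(\mathbb C)$.

In this case $Q$ can be chosen so that $V_Q(s,x_0)=V_a(s,x_0)$ for every $s$ and every $x_0$ that is persistent at time $s$. For a descriptor system, $Q$ can in addition be chosen Borel measurable.

*Proof.* **(i)⇒(ii)** Every storage function dominates $V_a$.

**(ii)⇒(iii)** Finiteness of $V_a$ implies nonnegative supply. We first define $O_t$ on $\mathcal U_t$. Let $\omega^-$ be a solution on $(t_-,t]$ that vanishes up to time $r\le t$, and let $\omega^+$ be a solution on $[t,t_+)$ that vanishes from time $t'\ge t$ on. Put

$$
O_t\big(x^-(t)+x^+(t)\big)=-e_{r,t}(\omega^-)+e_{t,t'}(\omega^+). \tag{8}
$$

The right-hand side does not depend on the choice of $r$ and $t'$, and it is linear in $(\omega^-,\omega^+)$. If $x^-(t)+x^+(t)=0$, then $-\omega^-$ and $\omega^+$ glue to a solution whose state vanishes at $r$ and $t'$. The right-hand side is the residual of this solution, which is zero by Lemma 2.2. Thus (8) defines a linear map on $\mathcal U_t$.

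Its values lie in $\mathcal H_t$. For the first term, this follows from part 1 of Lemma 2.2 and from (5) with $f=0$. For the second, apply (3) to $\omega^+$ on $[t,t'']$ and let $t''\to t_+$.

Next, let $\omega_j$ be the modes of Theorem 2.6, and let $f_{j,t}$ be the functions that Lemma 4.3 provides for $\omega_j$. The vectors $x_j(t)$ with $t\in I_j$ form a basis of a complement of $\mathcal U_t$ in $\mathbb C^n$. We can therefore extend $O_t$ linearly to $\mathbb C^n$ by

$$
O_tx_j(t)=f_{j,t}.
$$

It remains to verify (6). By Theorem 2.6, every solution on $[s,t]$ is a linear combination of modes with $I_j\supseteq[s,t]$, plus a transient solution. For the modes, (6) holds by construction.

For a transient $\omega$, write $x(s)=x^-(s)+x^+(s)$ with $\omega^\pm$ as above at time $s$, and take $t'\ge t$. By (8),

$$
O_sx^+(s)-O_tx^+(t)=e_{s,t'}(\omega^+)-e_{t,t'}(\omega^+)=e_{s,t}(\omega^+).
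$$

Let $\widetilde\omega$ be obtained by gluing $\omega^-$ to the restriction of $\omega-\omega^+$ to $[s,t]$. Again by (8),

$$
O_s\widetilde x(s)-O_t\widetilde x(t)=-e_{r,s}(\widetilde\omega)+e_{r,t}(\widetilde\omega)=e_{s,t}(\widetilde\omega).
$$

Adding the two identities gives (6) for $\omega$.

**(iii)⇒(iv)** This is Lemma 4.2, which also gives the equality at persistent states. For descriptor systems, the modification in Theorem 3.1 makes $Q$ Borel measurable and preserves that equality.

**(iv)⇒(i)** This holds by definition. $\square$

**Corollary 4.5.** Statements (i), (ii) and (iv) of Theorem 4.4 are equivalent, with no solvability hypothesis, for the following classes:

1. Descriptor systems (1) in which, for all $s<t$, every $u\in\mathcal L_{s,t}$ is the input of a zero-state solution on $[s,t]$.
2. Descriptor systems (1) with $C^\infty$ coefficients that admit the standard canonical form (10). This includes all constant-coefficient systems with a regular pencil.

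*Proof.* Each of the three statements implies nonnegative supply. By Lemma A.1 and Remark A.2, the system is then solvable. $\square$

Explicit systems belong to the first class, and all of their states are persistent. For them we obtain $V_a=V_Q$, which recovers [14, Theorem 4.2]. In general, the equality cannot be extended beyond the persistent states.

**Example 4.6.** On $\mathbb T=(-1,1)$ consider

$$
t\dot x_1=-x_1,\qquad\dot x_2=0,\qquad y=tx_1+x_2+u .
$$

The zero-state solutions have $x=0$ and $y=u$, so the system is solvable. Along every solution, $tx_1$ and $x_2$ are constant. In particular, a solution that starts at $s<0$ with $x_1\ne0$ cannot reach $t=0$.

With $c=tx_1+x_2$ we have $\operatorname{Re}(\overline yu)=|u+c/2|^2-|c|^2/4$. For $s<0$ it follows that

$$
V_a(s,x)=\begin{cases}\frac{|s|}{4}\,|sx_1+x_2|^2,&x_1\ne0,\\[2pt]\frac{1+|s|}{4}\,|x_2|^2,&x_1=0,\end{cases}
$$

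which is discontinuous in $x$. For $\gamma\in\mathbb C$ define

$$
V_\gamma(s,x)=\begin{cases}\frac{|s|}{4}\,|sx_1+x_2|^2+\frac14|\gamma sx_1+x_2|^2,&s<0,\\[2pt]\frac{1-s}{4}\,|sx_1+x_2|^2,&s\ge0.\end{cases}
$$

Along every solution, $V_\gamma$ is affine in time with slope $-|c|^2/4$. It is thus a quadratic storage function. For $s<0$ we have $\inf_\gamma V_\gamma(s,\cdot)=V_a(s,\cdot)$, which is not quadratic. Hence there is no least quadratic storage function.

## 5 A necessary and sufficient condition

We say that a linear system $(\widehat{\mathfrak B}_{s,t})$ *extends* $(\mathfrak B_{s,t})$ if it has the same dimensions $n,m$ and $\mathfrak B_{s,t}\subseteq\widehat{\mathfrak B}_{s,t}$ for all $s<t$. An extension of a descriptor system is not required to be of the form (1).

**Theorem 5.1.** A linear system has a quadratic storage function if and only if it has a passive solvable extension. More precisely, every quadratic storage function $V_Q$ is a storage function of a solvable extension in which all states are persistent at all times.

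*Proof.* A passive solvable extension has a quadratic storage function by Theorem 4.4, and this is also a storage function of the original system.

Conversely, let $V_Q$ be a storage function. Put $G_t=(Q(t)/2)^{1/2}$, and let $\mathcal Z_t$ be the range of $G_t$. Inequality (2) reads

$$
|G_tx(t)|^2+\|b\|^2\le|G_sx(s)|^2+\|a\|^2 .
$$

Hence $(G_sx(s),a)\mapsto(G_tx(t),b)$ is a well-defined contraction from a subspace of $\mathcal Z_s\oplus\mathcal L_{s,t}$ to $\mathcal Z_t\oplus\mathcal L_{s,t}$. Let $\mathcal E_{s,t}$ be the set of its contractive linear extensions to all of $\mathcal Z_s\oplus\mathcal L_{s,t}$. This set is compact in the weak operator topology. It is nonempty, since we can extend by continuity and then by zero on the orthogonal complement.

For $\Theta_1\in\mathcal E_{r,s}$ and $\Theta_2\in\mathcal E_{s,t}$, define the cascade

$$
(\Theta_2\star\Theta_1)(\zeta,a_1+a_2)=(\zeta'',b_1+b_2),\quad\text{where}\quad(\zeta',b_1)=\Theta_1(\zeta,a_1),\ \ (\zeta'',b_2)=\Theta_2(\zeta',a_2).
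$$

It is a contraction, and it belongs to $\mathcal E_{r,t}$ because restrictions of solutions are solutions. The operation $\star$ is associative. It is also jointly continuous in the weak operator topology, because the operators are uniformly bounded and $\zeta'$ ranges over a finite-dimensional space, where weak and norm convergence agree.

The conditions

$$
\Theta_{r,t}=\Theta_{s,t}\star\Theta_{r,s},\qquad r<s<t, \tag{9}
$$

therefore define closed subsets of the compact space $\prod_{s<t}\mathcal E_{s,t}$. Finitely many of them involve only finitely many times. They can be satisfied by choosing the operators for consecutive times arbitrarily and cascading. By compactness, some family $(\Theta_{s,t})$ satisfies all the conditions (9).

Let $\widehat{\mathfrak B}_{s,t}$ consist of the triples $(x,u,y)$ on $[s,t]$ with

$$
\Theta_{s',t'}\big(G_{s'}x(s'),P_{s',t'}a\big)=\big(G_{t'}x(t'),P_{s',t'}b\big)\qquad\text{for all }s\le s'<t'\le t .
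$$

By (9), this is a linear system. It extends the given one, and $V_Q$ is a storage function for it.

Finally, let $s\in\mathbb T$, $x_0\in\mathbb C^n$ and $a\in\mathcal L_s$. Put $(\zeta(t),b_t)=\Theta_{s,t}(G_sx_0,P_{s,t}a)$ for $t>s$. By (9), the functions $b_t$ are truncations of a single function $b$. Set $x(s)=x_0$, and choose $x(t)$ with $G_tx(t)=\zeta(t)$. By (9) again, $(x,a+b,a-b)$ is a solution of the extension on $[s,t_+)$, with incoming wave $a$. So the extension is solvable and all its states are persistent. $\square$

This yields a replacement for the minimality statement of [14, Corollary 4.3].

**Corollary 5.2.** For every quadratic storage function $V_Q$ of a solvable linear system, there is an observation family with $V^O\le V_Q$.

*Proof.* By the uniqueness in Lemma 2.1, the extension of Theorem 5.1 has the same operator $S$ as the original system. It has an observation family by Theorem 4.4, which is then also one for the original system. By Lemma 4.2, $V^O$ is the available storage of the extension, so $V^O\le V_Q$. $\square$

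The last example shows that passivity alone is not sufficient.

**Example 5.3.** Let $\mathbb T=\mathbb R$, $m=1$ and $x=(p,q,c)$, and consider

$$
\begin{aligned}
&\dot p=-p+u,&&\dot q=p,&&\dot c=0,&&y=p&&\text{for }t<0,\\
&0=p-q-c,&&\dot q=u,&&\dot c=0,&&y=q&&\text{for }t>0.
\end{aligned}
$$

This is a square system of the form (1), with $E=\mathrm{Id}$ and one switch between two regular pencils. Substituting $u=2a-y$ shows that every $a\in\mathcal L_{s,t}$ is the incoming wave of a zero-state solution, unless $s<0<t$. In that case $a$ must satisfy the single bounded linear condition $p(0)=q(0)$.

The system is passive, with storage function

$$
V(t,x)=\begin{cases}\frac12|p|^2+|q||c|+\frac{|t|}{4}|c|^2,&t\le0,\\[2pt]\frac12|q|^2,&t>0.\end{cases}
$$

Indeed, along solutions we have $\frac{\mathrm d}{\mathrm dt}V\le\operatorname{Re}(\overline yu)-(|p|-|c|/2)^2$ for almost every $t<0$, and $\frac{\mathrm d}{\mathrm dt}V=\operatorname{Re}(\overline yu)$ for almost every $t>0$. A solution that continues from $t=0$ has $p=q+c$ there. Since $\frac12|q+c|^2+|q||c|\ge\frac12|q|^2$, the value of $V$ does not jump upwards.

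Now suppose that $W$ is a storage function for which $W(-1,\cdot)$ is convex, and let $q_0\in\mathbb R$. Choose a real $p\in C_c^\infty((r,-1))$ with $\int p=q_0$, and put $u=\dot p+p$. This gives a zero-state solution on $[r,-1]$ that ends at $(0,q_0,0)$ and has supply $\int p^2$. As $r\to-\infty$, this supply can be made arbitrarily small. Hence $W(-1,(0,q_0,0))=0$ for all real $q_0$, and convexity gives

$$
W(-1,(0,q_0,1))\le\tfrac12W(-1,(0,2q_0,0))+\tfrac12W(-1,(0,0,2))=:\kappa,
$$

where $\kappa$ does not depend on $q_0$.

Next start from $(0,q_0,1)$ at time $-1$. Choose a smooth real $p$ on $[-1,0]$ with

$$
p(-1)=0,\qquad p(0)=q_0+1,\qquad\int_{-1}^0p=0,\qquad\int_{-1}^0p^2\le\tfrac12,
$$

which is possible by concentrating $p$ near $0$. Put $u=\dot p+p$ on $[-1,0]$. Then $q(0)=q_0$, so the solution continues on $[0,1]$ with $u=-q_0$. Its total supply is

$$
\tfrac12(q_0+1)^2+\int_{-1}^0p^2-\tfrac12q_0^2\le q_0+1 .
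$$

By (2), $0\le\kappa+q_0+1$ for all real $q_0$, which is impossible. The system therefore has no storage function that is convex in the state, and in particular no quadratic one.

## 6 Conclusion

For solvable linear time-varying descriptor systems with measurable coefficients, passivity is equivalent to the existence of a Borel measurable, positive semidefinite quadratic storage function. This extends the theorem of Morandin and Hinsen to systems whose rank and index change and whose solutions need not be continuable. The available storage remains quadratic on the persistent states, and its restriction to them extends to a quadratic storage function on the whole state space.

Without solvability, a quadratic storage function exists precisely when the system has a passive solvable extension, and one ideal switch can prevent this. Our construction is an existence proof. We have not addressed how to compute $Q$, or when it can be chosen locally bounded.

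## References

[1] J. Ackermann and T. Reis. Low-rank iterative computation of available storage for stochastic passive systems. arXiv:2611.41276, 2026.

[2] D. Alpay, J. A. Ball, and Y. Peretz. System theory, operator models and scattering: the time-varying case. *J. Operator Theory* 47 (2002), 245–286.

[3] B. D. O. Anderson and R. W. Newcomb. Linear passive networks: functional theory. *Proc. IEEE* 64 (1976), 72–88.

[4] D. Z. Arov, M. A. Kaashoek, and D. R. Pik. Minimal and optimal linear discrete time-invariant dissipative scattering systems. *Integral Equations Operator Theory* 29 (1997), 127–154.

[5] L. de Branges and J. Rovnyak. *Square Summable Power Series*. Holt, Rinehart and Winston, 1966.

[6] S. L. Campbell and L. R. Petzold. Canonical forms and solvable singular systems of differential equations. *SIAM J. Algebraic Discrete Methods* 4 (1983), 517–521.

[7] K. Cherifi, H. Gernandt, and D. Hinsen. The difference between port-Hamiltonian, passive and positive real descriptor systems. arXiv:2204.04990, 2022.

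[8] K. Cherifi, H. Gernandt, D. Hinsen, V. Mehrmann, and R. Morandin. Relationship between dissipativity concepts for linear time-varying port-Hamiltonian systems. arXiv:2412.16396, 2024.

[9] W. Crawley-Boevey. Decomposition of pointwise finite-dimensional persistence modules. *J. Algebra Appl.* 14 (2015), 1550066.

[10] H. Hang and W. Mio. Correspondence modules and persistence sheaves: a unifying perspective on one-parameter persistent homology. arXiv:2006.08557, 2020.

[11] D. J. Hill and P. J. Moylan. Dissipative dynamical systems: basic input-output and state properties. *J. Franklin Inst.* 309 (1980), 327–357.

[12] A. Ilchmann and V. Mehrmann. A behavioral approach to time-varying linear systems. Part 1: General theory. *SIAM J. Control Optim.* 44 (2005), 1725–1747.

[13] B. P. Molinari. The time-invariant linear-quadratic optimal control problem. *Automatica* 13 (1977), 347–357.

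[14] R. Morandin and D. Hinsen. Dissipative energy functionals of passive linear time-varying systems. arXiv:2412.16347, 2024.

[15] R. S. Phillips. Dissipative operators and hyperbolic systems of partial differential equations. *Trans. Amer. Math. Soc.* 90 (1959), 193–254.

[16] T. Reis. The infinite-dimensional dissipation inequality. arXiv:2508.18436, 2025.

[17] D. Sarason. *Sub-Hardy Hilbert Spaces in the Unit Disk*. Wiley, 1994.

[18] J. C. Willems. Paradigms and puzzles in the theory of dynamical systems. *IEEE Trans. Automat. Control* 36 (1991), 259–294.

[19] J. C. Willems. Dissipative dynamical systems, Parts I and II. *Arch. Rational Mech. Anal.* 45 (1972), 321–393.

[20] D. C. Youla, L. J. Castriota, and H. J. Carlin. Bounded real scattering matrices and the foundations of linear passive network theory. *IRE Trans. Circuit Theory* 6 (1959), 102–124.

## A Appendix

The following criteria were used in Corollary 4.5. Their proofs are standard accretivity and vanishing viscosity arguments.

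**Lemma A.1.** A linear system with nonnegative supply is solvable in each of the following cases:

1. For all $s<t$, every $u\in\mathcal L_{s,t}$ is the input of a zero-state solution on $[s,t]$.
2. There are $C^\infty$ matrix functions $D_0,\dots,D_\nu,\widehat B,\widehat C$ on $\mathbb T$ with the following property. For all $s<t$, every $u\in C^\infty([s,t],\mathbb C^m)$ that vanishes near $s$ is the input of a zero-state solution on $[s,t]$ with
$$
y(\sigma)=\sum_{k=0}^\nu D_k(\sigma)u^{(k)}(\sigma)+\widehat C(\sigma)\int_s^\sigma\widehat Bu .
$$

*Proof.* 1. Let $\phi\in\mathcal L_{s,t}$ be orthogonal to the incoming waves of all zero-state solutions, and take such a solution with $u=\phi$. Then

$$
0=2\operatorname{Re}\langle a,\phi\rangle=\|\phi\|^2+\operatorname{Re}\langle y,u\rangle\ge\|\phi\|^2,
$$

so $\phi=0$.

2. We may assume that $\nu\ge1$. Fix $s<t$, $v\in\mathbb C^m$ and $\lambda\in\mathbb C$ with $\operatorname{Re}\lambda>0$. Let $\chi$ be smooth, equal to $0$ near $s$ and to $1$ near $t$. For $u(\sigma)=\chi(\sigma)e^{h\lambda(\sigma-t)}v$ we have

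$$
\lim_{h\to\infty}h^{1-\nu}\int_s^tu^{\mathrm H}y=\frac{\lambda^\nu}{2\operatorname{Re}\lambda}\,v^{\mathrm H}D_\nu(t)v,
$$

since the term with $D_k$ contributes $O(h^{k-1})$ to the integral and the last term contributes $O(h^{-2})$. By nonnegative supply, the real part of the limit is nonnegative.

If $\nu\ge2$, the numbers $\lambda^\nu$ are dense in $\mathbb C$, which forces $D_\nu(t)=0$. Since $t$ is arbitrary, we can reduce to $\nu=1$, and then the same inequality gives $D_1(t)\in\mathbf S^m_+(\mathbb C)$ for all $t$. Thus $y=D_1\dot u+Ku$, with $K$ bounded on $\mathcal L_{s,t}$.

Let $g$ be smooth on $[s,t]$ and vanish near $s$, and let $\varepsilon>0$. Since $D_1+\varepsilon\,\mathrm{Id}$ is invertible, the equation

$$
\varepsilon\dot u+u+D_1\dot u+Ku=g,\qquad u(s)=0,
$$

is a linear ordinary differential equation for the pair $(u,\int_s^{\,\cdot}\widehat Bu)$. Its solution $u_\varepsilon$ is smooth and vanishes near $s$. Let $y_\varepsilon$ be the corresponding output.

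Taking the inner product of the equation with $u_\varepsilon$ and using nonnegative supply gives $\|u_\varepsilon\|\le\|g\|$. Taking the inner product with $\varepsilon\dot u_\varepsilon$ and using $D_1\ge0$ gives $\|\varepsilon\dot u_\varepsilon\|\le(2+\|K\|)\|g\|$. As $\varepsilon\to0$, the bounded family $\varepsilon\dot u_\varepsilon$ tends to zero in the sense of distributions, and hence weakly in $\mathcal L_{s,t}$.

So $g$ is the weak limit of $u_\varepsilon+y_\varepsilon$. It therefore lies in the closure of the space of incoming waves of zero-state solutions. Such functions $g$ are dense in $\mathcal L_{s,t}$. $\square$

**Remark A.2.** Suppose that the coefficients of (1) are $C^\infty$. The system admits a *standard canonical form* [6] if pointwise invertible $C^\infty$ transformations of the equations and of $z$ turn $F\frac{\mathrm d}{\mathrm dt}(Ez)=Az+Bu$ into

$$
\dot z_1=A_1z_1+B_1u,\qquad N\dot z_2=z_2+B_2u, \tag{10}
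$$

with $N$ pointwise strictly lower triangular. For constant coefficients with a regular pencil $(FE,A)$, the Weierstrass form is of this type.

Let $X$ be a fundamental solution matrix of $\dot z_1=A_1z_1$. For smooth $u$ vanishing near $s$, the functions

$$
z_1=X\int_s^{\,\cdot}X^{-1}B_1u,\qquad z_2=-\sum_{k\ge0}\Big(N\frac{\mathrm d}{\mathrm dt}\Big)^k(B_2u)
$$

solve (10) and vanish near $s$. The sum is finite because $N$ is strictly triangular. The output therefore has the form required in part 2 of Lemma A.1.
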